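\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{myThm}{Theorem}
\newtheorem{myCorollary}{Corollary}
\newcommand{\mypar}[1]{{\bf #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xpc}{\mathbf{x}_{\rm PC}}
\newcommand{\DPS}{\mathrm{D}_{\rm PS}}
\newcommand{\DPC}{\mathrm{D}_{\rm PC}}
\newcommand{\epar}{\epsilon_{\rm par}}
\DeclareMathOperator{\PBL}{PBL}

\begin{document}
\title{A Direct Proof of Multiresolution Sparsity\\ for Piecewise-Smooth Signals on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why can a dictionary that is fixed in advance approximate a
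piecewise-smooth graph signal with few atoms? Chen, Singh and
Kova\v{c}evi\'c bound the number of atoms by $1+2KbL$, where $K$ is the
bandwidth, $b$ is the number of edges between pieces and $L$ is the
depth of a partition tree. Their argument passes through a Haar wavelet
basis, a second dictionary and a constrained maximization. We give a
proof that needs none of these. It descends the tree until every cell
lies inside one piece, and then truncates the Fourier expansion on each
cell. The proof takes three paragraphs, invokes nothing beyond the
spectral theorem for symmetric matrices, and gives the smaller bound
$K(1+bL)$ whenever there are at least two pieces. The error tolerance is
the original explicit one, applied piece by piece. Two examples show that
the tolerance has to be read in this way, and that for a single piece the
printed bound of one atom has to be replaced by $K$.
\end{abstract}

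\section{Introduction}
\label{sec:intro}
Measurements on a road map or a social network often change slowly
within regions and abruptly between them. The regions are rarely known
beforehand, so a useful representation must cope with all of their
possible shapes at once.

\mypar{Sparsity of piecewise-smooth graph signals}
Chen, Singh and Kova\v{c}evi\'c~\cite{CSK} split a graph recursively
into connected subgraphs and collect the $K$ lowest Laplacian
eigenvectors of every subgraph in a dictionary $\DPS$. Their main
result~\cite[Theorem~4]{CSK} states that a piecewise-bandlimited signal
can be approximated, up to a relative squared error $\epar$, with at most
\begin{equation}
\label{eq:source}
1+2K\,\|\Delta\xpc\|_0\,L
\end{equation}
atoms. Here $\|\Delta\xpc\|_0$ is the number of edges between pieces and
$L$ is the depth of the recursion. The statement leaves $\epar$
unspecified, and a formula for it appears in~\cite[Appendix~E]{CSK}.
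Since $\epar=1$ would make the claim trivial, that formula is our target.

\mypar{A direct route}
The argument in~\cite{CSK} selects its subgraphs indirectly. It builds an
orthonormal Haar basis, counts the nonzero Haar coefficients of a
piecewise-constant signal, and converts wavelets into indicators of
subgraphs. The resulting subgraphs can be nested and can meet several
pieces, whereas the error estimate that follows needs disjoint ones.

We instead stop the recursion as soon as a subgraph lies inside one
piece. This rule produces a partition, and both halves of the theorem
follow from that fact. Each split adds exactly one member to the
partition, which gives the count. Squared errors add over the members,
which gives the tolerance.

\mypar{Contributions} This paper offers:
\begin{itemize}
\item a short, self-contained proof of~\eqref{eq:source} that also
  removes the factor $2$ from its leading term (Theorem~\ref{thm:main});
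\item the two piecewise-constant sparsity bounds of~\cite{CSK} as
  by-products, where they were previously prerequisites
  (Corollary~\ref{cor:pc}); and
\item two examples that settle the meaning of $\epar$ and the case of a
  single piece (Section~\ref{sec:examples}).
\end{itemize}

\mypar{Outline of the paper}
Section~\ref{sec:background} fixes notation and credits earlier work.
Sections~\ref{sec:models} and~\ref{sec:multi} describe the signals and the
partition tree. Section~\ref{sec:dict} states the results,
Section~\ref{sec:examples} gives the examples, and
Section~\ref{sec:conclusions} concludes. The whole proof is in
Appendices~\ref{app:count} and~\ref{app:main}.

\section{Background}
\label{sec:background}

\subsection{Graph Signal Processing}
\mypar{Graphs}
We work on a connected undirected graph with node set
$\V=\{1,\dots,N\}$ and a weight $A_{ij}>0$ on each edge $\{i,j\}$. A
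\emph{piece} is a nonempty set of nodes that induces a connected
subgraph.

\mypar{Graph signals}
A signal is a vector $\x\in\R^N$, and $\x_S$ is its restriction to $S$.
With $\Delta$ the incidence matrix, $\|\Delta\x\|_0$ is the number of
edges $\{i,j\}$ with $x_i\neq x_j$. The Laplacian $\Lap_S$ of a piece $S$
is the symmetric matrix defined by
\begin{equation}
\label{eq:form}
\x_S^T\Lap_S\x_S=\sum_{\text{edges }\{i,j\}\subseteq S}A_{ij}(x_i-x_j)^2 .
\end{equation}
Because $S$ is connected, this form vanishes only on constants, so the
eigenvalues satisfy
$0=\lambda_1(S)<\lambda_2(S)\le\dots\le\lambda_{|S|}(S)$. For every piece
we fix corresponding orthonormal eigenvectors
$\vv^S_1,\dots,\vv^S_{|S|}$. We put $\lambda_k(S)=\infty$ for $k>|S|$,
and $1/\infty=0$.

\subsection{Related Works}
The tools used below are all known. They come from three lines of work.

\subsubsection{Dictionaries of Local Eigenvectors}
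Irion and Saito~\cite{IS} combine recursive graph partitioning with the
Laplacian eigenvectors of the subgraphs. The signal model, the dictionary
and the theorem considered here are from~\cite{CSK}, which builds
on~\cite{CVSK}. We know of no later proof of the theorem.

\subsubsection{Counting on Partition Trees}
Sharpnack, Krishnamurthy and Singh~\cite{SKS} bound the number of nonzero
Haar coefficients by charging them to the edges where the signal jumps,
and \cite{CSK} does the same. We apply this charge to the cells of the
tree. Refining only those cells that meet a discontinuity is a classical
device in adaptive approximation. See Donoho~\cite{Donoho} for the
correspondence between recursive partitions and Haar bases, and Elefante,
Erb and Multerer~\cite{EEM} for recent work on pruning graph partition
trees with polynomial fits.

\subsubsection{Spectral Estimates on Clusters}
Pesenson~\cite[Section~8]{Pesenson} proves Poincar\'e inequalities over
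disjoint covers by connected subgraphs. Bounding the local error through
the $(K+1)$st eigenvalue, and separating the cut edges in the Laplacian
form, are both ideas of~\cite[Appendix~E]{CSK}. We keep them. Our
simplification lies in the direct choice of the partition, which makes
the remaining steps of~\cite{CSK} unnecessary.

\section{Graph Signal Models}
\label{sec:models}
Let $S_1,\dots,S_C$ be pieces that partition $\V$.

\subsection{Piecewise-Constant Model}
\begin{defn}
A signal $\xpc$ is \emph{piecewise-constant with pieces}
$S_1,\dots,S_C$ if it is constant on each $S_c$ and takes different
values on adjacent pieces.
\end{defn}
Thus $\|\Delta\xpc\|_0$ is the number of edges that join different
pieces, and a connected set on which $\xpc$ is constant lies inside one
$S_c$.

\subsection{Piecewise-Smooth Model}
\begin{defn}
Let $1\le K\le\min_c|S_c|$. A signal $\x$ is
\emph{piecewise-bandlimited}, written $\x\in\PBL(C,K)$, if each
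$\x_{S_c}$ lies in the span of $\vv^{S_c}_1,\dots,\vv^{S_c}_K$.
\end{defn}
No eigenvalue above $\lambda_K(S_c)$ occurs in $\x_{S_c}$. Hence, with
$\lambda=\max_c\lambda_K(S_c)$,
\begin{equation}
\label{eq:smooth}
\sum_{c=1}^C\x_{S_c}^T\Lap_{S_c}\x_{S_c}\ \le\ \lambda\,\|\x\|_2^2 .
\end{equation}

\section{Graph Multiresolution}
\label{sec:multi}
\begin{defn}
A \emph{partition tree} is obtained by splitting $\V$ into two disjoint
pieces, called its children, and splitting these in turn until only
single nodes remain. The $2N-1$ pieces that arise, including $\V$, are
the \emph{cells}. The root $\V$ has level $0$, the children of a cell of
level $\ell$ have level $\ell+1$, and the \emph{depth} $L$ is the largest
level.
\end{defn}
Cells of the same level are disjoint. We fix an arbitrary partition tree,
so the results apply to any method of carrying out the coarse-to-fine
construction of~\cite[Section~IV-B]{CSK}, balanced or not. Defining the
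depth as the number of levels would only enlarge the bounds below.

\section{Graph Dictionaries}
\label{sec:dict}

\subsection{Piecewise-Constant Graph Dictionary}
The dictionary $\DPC$ consists of the indicator vectors of the cells.
Given a signal $\z$, we select cells by the following rule.

\mypar{Stopping rule}
Start from the partition $\{\V\}$. As long as $\z$ is nonconstant on some
member, replace that member by its two children. Call the final partition
$\Part(\z)$.

\begin{myThm}
\label{thm:count}
A signal $\z$ is nonconstant on at most $\|\Delta\z\|_0L$ cells, and
\[
|\Part(\z)|\ \le\ 1+\|\Delta\z\|_0\,L .
\]
\end{myThm}
Appendix~\ref{app:count} contains the proof. We note in passing that
Corollary~1 and Theorem~3 of~\cite{CSK} follow. Neither is used later.

\begin{myCorollary}
\label{cor:pc}
A signal $\z$ is a combination of at most $1+\|\Delta\z\|_0L$ atoms of
$\DPC$. It has at most that many nonzero coefficients in the Haar basis
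of~\cite{CSK}.
\end{myCorollary}
For the first claim, take the indicators of the members of $\Part(\z)$.
For the second, recall that the Haar basis consists of a constant vector
and one zero-sum vector supported on each cell with two or more nodes.
Such a zero-sum vector is orthogonal to $\z$ whenever $\z$ is constant on
its cell.

\subsection{Piecewise-Smooth Graph Dictionary}
The columns of $\DPS$ are the vectors $\vv^B_k$, extended by zero, for all
cells $B$ and all $k\le\min(K,|B|)$.

Let $\x\in\PBL(C,K)$ be nonzero, let $\xpc$ be piecewise-constant with the
same pieces, and let $\Part=\Part(\xpc)$. Every member of $\Part$ lies
inside one $S_c$. Call an edge \emph{cut} if its ends lie in the same
$S_c$ but in different members of $\Part$. Let $\Lap_{\rm cut}$ be the
Laplacian of the cut edges, so that $\x^T\Lap_{\rm cut}\x$ is the sum of
$A_{ij}(x_i-x_j)^2$ over them. Put
$\mu=\min_{B\in\Part}\lambda_{K+1}(B)>0$ and
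\begin{equation}
\label{eq:eps}
\epar=\frac{\x^T(\lambda \mathrm{I}-\Lap_{\rm cut})\,\x}{\mu\,\|\x\|_2^2}.
\end{equation}
This is the formula of~\cite[Appendix~E]{CSK}, applied within the pieces
on which $\x$ is bandlimited.

\begin{myThm}
\label{thm:main}
The problem
\begin{align*}
\av^*=\ &\arg\min_{\av}\ \|\av\|_0\\
&\text{subject to }\ \|\x-\DPS\av\|_2^2\le\epar\|\x\|_2^2
\end{align*}
is feasible, and
\[
\|\av^*\|_0\ \le\ K\bigl(1+\|\Delta\xpc\|_0\,L\bigr).
\]
In particular, $\|\av^*\|_0<1+2K\|\Delta\xpc\|_0L$ whenever $C\ge2$.
\end{myThm}
Appendix~\ref{app:main} contains the proof, and Table~\ref{tab:compare}
sets it beside the original. Three remarks complete the comparison with
the statement in~\cite{CSK}.

\begin{table}[t]
\footnotesize
\centering
\begin{tabular}{@{}p{0.12\columnwidth}p{0.47\columnwidth}p{0.29\columnwidth}@{}}
\toprule
Task & Argument in~\cite{CSK} & This paper\\
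\midrule
Count & Haar basis and its orthonormality (App.~B); wavelet sparsity
(App.~D); conversion to indicators (Cor.~1) & Count the splits\\
\addlinespace
Overlap & Not addressed & None, by construction\\
\addlinespace
Error & Small-variation sets; constrained maximization on each subgraph;
shared variation budget (App.~E) & Sum one inequality over $\Part$\\
\bottomrule
\end{tabular}
\caption{\label{tab:compare}Steps of the two arguments.}
\end{table}

\mypar{A single piece}
For $C=1$, Theorem~\ref{thm:main} allows $K$ atoms,
while~\eqref{eq:source} allows one. With the tolerance~\eqref{eq:eps}, the
latter is false in general (Section~\ref{ssec:one}). It becomes true with
the tolerance $1-1/K$. Indeed, $\x$ is then a combination of $K$
orthonormal atoms of the root, and the largest term carries at least
$\|\x\|_2^2/K$ of the energy.

\mypar{Other readings of the tolerance}
The calculation in~\cite[Appendix~E]{CSK} is written for a signal with
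$\x^T\Lap_\V\x\le\lambda_K(\V)\|\x\|_2^2$. It uses $\lambda_K(\V)$ in
place of $\lambda$, and it counts every edge between the selected cells as
cut. For such signals our proof gives that version of~\eqref{eq:eps} as
well: the middle term of~\eqref{eq:edges} simply becomes
$\x^T\Lap_\V\x$. For general $\x\in\PBL(C,K)$ that version can be negative
(Section~\ref{ssec:global}). The error estimate also holds unchanged for
any other partition into cells that lie inside pieces, at a cost of $K$
atoms per cell.

\mypar{A tolerance independent of the signal}
Enlarging the tolerance cannot increase $\|\av^*\|_0$. We may therefore
replace~\eqref{eq:eps} by $\lambda/\mu$, which depends on $\x$ only
through its pieces. Now take the largest of $1-1/K$ and the finitely many
possible ratios $\lambda/\mu$. This constant depends only on the graph,
the tree and $K$, and with it~\eqref{eq:source} holds exactly as printed
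for every $C\ge1$. It can be much cruder than~\eqref{eq:eps}.

\section{Examples}
\label{sec:examples}
The two examples below explain the form of Theorem~\ref{thm:main}. They
play no part in its proof. Both have $K=2$.

\subsection{The Eigenvalue Must Come from the Pieces}
\label{ssec:global}
Take the path on $16$ nodes with unit weights, and halve it repeatedly.
Let the pieces be $\{1,\dots,7\}$, $\{8,9\}$ and $\{10,\dots,16\}$. Let
$x_8=1$, $x_9=-1$ and $x_i=0$ elsewhere, so that $\x\in\PBL(3,2)$ and
$\|\x\|_2^2=2$. From left to right, the members of $\Part$ have sizes
$4,2,1,1,1,1,2,4$. The edge $\{8,9\}$ is cut, and
$\x^T\Lap_{\rm cut}\x=4$.

The $k$th eigenvalue of a path on $n$ nodes is $2-2\cos((k-1)\pi/n)$, so
$\lambda=\mu=2$ and $\epar=0$. This agrees with the fact that $\x$ is a
difference of two atoms. If $\lambda$ is replaced by
$\lambda_2(\V)=2-2\cos(\pi/16)<2$, the tolerance is negative and no $\av$
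is feasible. Counting the edges between pieces as cut lowers it further.

\subsection{A Single Piece Can Require $K$ Atoms}
\label{ssec:one}
Take the $4$-cycle with weight $1$ on $\{1,2\}$ and $\{3,4\}$, and weight
$\delta\in(0,1/10)$ on $\{2,3\}$ and $\{4,1\}$. Split the root into
$\{1,2\}$ and $\{3,4\}$. The eigenvalues of $\Lap_\V$ are
$0,2\delta,2,2+2\delta$, and the two root atoms are $\frac12(1,1,1,1)^T$
and $\frac12(1,1,-1,-1)^T$. Hence $\x=(2,2,1,1)^T$ lies in $\PBL(1,2)$,
with $\|\x\|_2^2=10$ and $\epar=\delta$.

The squared inner products of $\x$ with the root atoms are $9$ and $1$.
Every other atom is a unit vector supported on at most two nodes, so its
squared inner product with $\x$ is at most $8$. A single atom therefore
leaves a squared error of at least $1>\epar\|\x\|_2^2$, and
$\|\av^*\|_0=2$.

\section{Conclusions and Future Works}
\label{sec:conclusions}
The sparsity theorem of Chen, Singh and Kova\v{c}evi\'c follows from a
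stopping rule and Parseval's identity. Selecting a partition directly
removes the need for wavelets, supplies the disjointness that the error
estimate requires, and halves the leading term of the bound. As
in~\cite{CSK}, the guarantee is informative only when $\epar<1$. It would
be useful to know which graphs admit shallow partition trees that keep
$\lambda/\mu$ small.

\appendices

\section{Proof of Theorem~\ref{thm:count}}
\label{app:count}
\begin{proof}
A cell on which $\z$ is nonconstant is connected, so it contains both ends
of an edge with $z_i\neq z_j$. Cells of one level are disjoint, so each of
the levels $0,\dots,L-1$ has at most $\|\Delta\z\|_0$ such cells. Level
$L$ consists of single nodes and has none. The stopping rule starts with
one member, splits only such cells, and gains one member per split.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
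On each $B\in\Part$, expand $\x_B=\sum_k\alpha_k\vv^B_k$ and let $\y_B$ be
the sum of the terms with $k\le K$. The resulting signal $\y=\DPS\av$ uses
at most $K|\Part|\le K(1+\|\Delta\xpc\|_0L)$ atoms. If $C\ge2$, then
$\|\Delta\xpc\|_0L\ge1$ because the graph is connected, so this number is
at most $2K\|\Delta\xpc\|_0L$.

Every discarded term has eigenvalue at least $\mu$, so
\begin{equation}
\label{eq:local}
\begin{split}
\|\x_B-\y_B\|_2^2=\sum_{k>K}\alpha_k^2
&\le\frac1\mu\sum_{k=1}^{|B|}\lambda_k(B)\,\alpha_k^2\\
&=\frac1\mu\,\x_B^T\Lap_B\x_B .
\end{split}
\end{equation}
The edges inside the pieces $S_c$ are exactly the edges inside the members
of $\Part$ together with the cut edges. By~\eqref{eq:form}
and~\eqref{eq:smooth},
\begin{equation}
\label{eq:edges}
\begin{split}
\sum_{B\in\Part}\x_B^T\Lap_B\x_B+\x^T\Lap_{\rm cut}\x
&=\sum_{c=1}^C\x_{S_c}^T\Lap_{S_c}\x_{S_c}\\
&\le\lambda\|\x\|_2^2 .
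\end{split}
\end{equation}
Summing~\eqref{eq:local} over $\Part$ and applying~\eqref{eq:edges} gives
$\|\x-\y\|_2^2\le\epar\|\x\|_2^2$.
\end{proof}

\end{document}
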